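# Prophet Inequalities for Higher Order Kernel Mean Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher order kernel mean embeddings (KMEs) describe a stochastic process together with part of its filtration, and have been proposed as features for pricing American options. We determine how much an embedding of order $n$ says about such a price. Among processes on $T$ dates with the same $n$-th order KME, the largest ratio between optimal stopping values is the $(n-1)$-fold iterated logarithm of $T$, up to an additive error of at most $10$, for all $n\ge2$ and all $T$. Hence no fixed order gives a constant factor, and order $\log^*T+O(1)$ is necessary and sufficient. The lower bound comes from a construction that hides an arbitrary stopping problem in the filtration of a double-or-nothing game, almost preserving its value while raising by one the order needed to detect it. The bound holds already for the ordinary put on a martingale. We deduce matching bounds for higher order distribution regression and for exercise rules based on predictive KMEs.

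## 1 Introduction

The price of an American option depends on when its holder learns things, and the law of the underlying process does not record this. Salvi, Lemercier, Liu, Horvath, Damoulas and Lyons [1] address the problem with a hierarchy of embeddings $\mu^1_X,\mu^2_X,\dots$, each obtained by conditioning the previous one on the filtration. They show that the associated maximum mean discrepancies (MMDs) $\mathcal D^n_{\mathcal S}$ become finer with $n$, and they price American options by regression on the second order embedding. How much can be gained by raising the order?

At first order the answer is classical. Two holders who face the same law may differ as much as a gambler and a prophet. On $T$ dates their values can differ by a factor of $T$, and by no more.

We answer the question at every order (Sec. 3.1). The worst factor is $\ln T+O(1)$ at second order, $\ln\ln T+O(1)$ at third order, and so on, with an error bounded independently of the order. The upper bound is attained by an explicit function of the embedding (Sec. 3.2). Our main contribution is the matching family of examples (Sec. 3.3 and 3.4), which limits every method that sees a model only through its embedding. We then transfer the result to the American put (Sec. 4.1), to regression on naturally filtered processes (Sec. 4.2), and to exercise rules and swing options (Sec. 4.3).

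### 1.1 Related work

The hierarchy goes back to Aldous [2] and Hoover and Keisler [3]. Bonnier, Liu and Oberhauser [4] expressed it through signatures. On naturally filtered processes, optimal stopping values are continuous for the second order topology [5]. For general filtrations, Bartl, Beiglböck and Pammer [6] showed that no order below $T$ determines values on $T$ dates exactly. Theirs is the closest earlier lower bound, and it does not address the size of the discrepancy. Horvath et al. [7] observed that naturally filtered processes do not form a compact set, and proved a version of the universality theorem of [1] that is uniform on compact families of models.

The first order inequalities are due to Hill and Kertz [8, 9]. Their extremal martingales are building blocks of our examples.

Our upper bound uses Jamshidian's multiplicative dual [10] and the iteration of duals studied by Chen and Glasserman [11]. The idea of applying the Hill–Kertz inequality repeatedly comes from Chen and Goldberg [12]. Their additive expansion has error at most $1/(n+1)$ after $n$ levels of nesting, for payoffs in $[0,1]$. For an option of price $v$, that bound gives a constant factor once $n$ is of order $1/v$. We show that the right order is $\log^*(1/v)$.

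For fixed $n\ge2$, we know of no earlier result showing that the worst ratio is unbounded in $T$, or that it is $o(T)$.

## 2 Preliminaries

### 2.1 Processes and their prediction paths

A *process* $X$ of horizon $T$ consists of a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{t=1}^T,\mathbb P)$ and an adapted sequence $X_1,\dots,X_T$ in a compact set $\mathcal K\subset\mathbb R^d$. It is *finite* if $\Omega$ is finite. As in [4, 6], the filtration may be larger than the natural one. We return to natural filtrations in Sec. 4.2.

Put $\mathcal X_0=\mathcal K^T$ and $\mathcal X_{k+1}=\mathcal P(\mathcal X_k)^T$, where $\mathcal P$ denotes probability measures with the weak topology. These spaces are compact and metrizable. The *prediction paths* $X^{(k)}\in\mathcal X_k$ are
$$X^{(0)}=(X_t)_{t\le T},\qquad X^{(k+1)}_t=\operatorname{Law}(X^{(k)}\mid\mathcal F_t).$$
Thus, for bounded Borel $f$,
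$$\mathbb E[f(X^{(k)})\mid\mathcal F_t]=\int f\,dX^{(k+1)}_t.\tag{1}$$
Since $X^{(k+1)}_T$ is the Dirac mass at $X^{(k)}$, each prediction path is a fixed Borel function of the next. We write $X\equiv_nY$ if $X^{(n-1)}$ and $Y^{(n-1)}$ have the same law.

### 2.2 Higher order kernel mean embeddings

Let $\mathcal S$ be the signature of a discrete path, with a time coordinate and a base point as in [4]. Define maps $\Psi_k$ from $\mathcal P(\mathcal X_{k-1})$ to separable Hilbert spaces by
$$\Psi_1(\nu)=\int\mathcal S(x)\,\nu(dx),\qquad \Psi_{k+1}(\nu)=\int\mathcal S\big((\Psi_k(x_t))_{t\le T}\big)\,\nu(dx).$$
The $n$-th order KME and MMD of [1] are
$$\mu^n_X=\Psi_n(\operatorname{Law}X^{(n-1)}),\qquad \mathcal D^n_{\mathcal S}(X,Y)=\|\mu^n_X-\mu^n_Y\|.$$
The *predictive KME* of order $k$ is the path $t\mapsto\Psi_k(X^{(k)}_t)$.

The signature is continuous, and its expectation determines the law of a discrete path with values in a compact set [4, Thm. 1]. By induction, every $\Psi_k$ is continuous and injective. In particular,
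$$\mathcal D^n_{\mathcal S}(X,Y)=0\iff X\equiv_nY.$$
We use no other property of the signature.

### 2.3 Optimal stopping

A *payoff* $g$ is a sequence of bounded Borel functions $g_t\ge0$. We set
$$G_t=g_t(X_1,\dots,X_t),\qquad V(X)=\sup_\tau\mathbb E[G_\tau],$$
where $\tau$ ranges over stopping times with values in $\{1,\dots,T\}$. If $X$ is nonnegative and no payoff is named, then $G=X$. The Snell envelope $J$ is the smallest supermartingale dominating $G$, and $V(X)=\mathbb E[J_1]$.

## 3 Higher order prophet inequalities

### 3.1 The worst ratio at order $n$

We measure the ambiguity left by $\mu^n$ in two ways:

- $R_n(T)$ is the supremum of $V(X)/V(Y)$ over all payoffs and all pairs $X\equiv_nY$ of horizon $T$ with $V(Y)>0$.
- For $v\in(0,1]$, $\rho_n(v)$ is the same supremum over all horizons, payoffs with values in $[0,1]$, and pairs with $V(Y)\ge v$.

The classical prophet inequalities [8, 9] state that $R_1(T)=T$ and $\rho_1(v)=1+\ln(1/v)$.

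Let $L(x)=\max\{1,\ln x\}$ and let $L_k$ be its $k$-th iterate, with $L_0(x)=x$. Let $\log^*x$ be the least $k$ with $L_k(x)=1$.

**Theorem 1.** *For all $n\ge2$, $T\ge1$ and $v\in(0,1]$,*
$$L_{n-1}(T)-10\le R_n(T)\le L_{n-1}(T)+\tfrac32,$$
$$L_n(1/v)-10\le\rho_n(v)\le L_n(1/v)+\tfrac32.$$
*Finite processes suffice for the lower bounds. For fixed $\lambda>1$, the least $n$ with $R_n(T)\le\lambda$ is $\log^*T+O_\lambda(1)$, and the least $n$ with $\rho_n(v)\le\lambda$ is $\log^*(1/v)+O_\lambda(1)$.*

The proofs of all theorems are in Appendix B. The rest of this section presents the three ingredients of Theorem 1.

### 3.2 Each order takes a logarithm

Suppose first that $\inf g>0$. Start from the prophet's reward $H^1_t=\max_{s\ge t}G_s$ and iterate the multiplicative dual:
$$M^k_t=\prod_{s=2}^t\frac{\mathbb E[H^k_s\mid\mathcal F_s]}{\mathbb E[H^k_s\mid\mathcal F_{s-1}]},\qquad H^{k+1}_t=M^k_T\max_{s\ge t}\frac{G_s}{M^k_s}.\tag{2}$$
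Put $P_n(X)=\mathbb E[H^n_1]$. Let $\varphi(x)=1+\ln x$ on $[1,\infty)$, with iterates $\varphi_k$.

**Theorem 2.** *There is a bounded Borel function $h$ on $\mathcal X_{n-1}$, depending only on $g$ and $n$ and continuous if $g$ is, such that $P_n(X)=\mathbb E[h(X^{(n-1)})]$. Moreover,*
$$V(X)\le P_n(X)\le V(X)\,\varphi_{n-1}\!\left(\frac{\mathbb E[\max_tG_t]}{V(X)}\right).\tag{3}$$
*Consequently, for every nonnegative payoff and every pair $X\equiv_nY$ with $V(Y)>0$,*
$$\frac{V(X)}{V(Y)}\le\varphi_{n-1}\!\left(\frac{\mathbb E[\max_tG_t]}{V(Y)}\right).\tag{4}$$

For example, on a million dates the factors at orders $2$, $3$ and $4$ are at most $14.9$, $3.7$ and $2.4$.

### 3.3 Hiding a stopping problem in a filtration

To show that (4) is sharp we reverse it: we gain one order of equivalence, keep the ratio, and pay one exponential in the horizon.

The idea is to offer every holder the same double-or-nothing game. A holder who is warned that the next round will probably be lost finds the present stake large compared with its expected future. The strength of the warning therefore acts as a reward, although it leaves no trace in the law of the payoff.

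Let $Z$ be a real process of horizon $m$. Fix deterministic floors $d_t>0$ with $d_t\le Z_t$, and positive integers $\ell_t$. Put $a_t=d_t/Z_t\in(0,1]$. Replace date $t$ by a block of $\ell_t$ new dates, and let $t(s)$ be the block containing the new date $s$. Starting from $B_1=1$, proceed as follows at each date $s$.

1. Reveal $\mathcal F_{t(s)}$ and a fresh fair bit $A_s$. We call $A_s=1$ an *alarm*.
2. Set $\zeta_s=a_{t(s)}$ if there is an alarm, and $\zeta_s=2-a_{t(s)}$ otherwise.
3. Draw $\xi_s\in\{0,2\}$ with mean $\zeta_s$, using fresh randomness. Reveal it at date $s+1$, and set $B_{s+1}=B_s\xi_s$.

The *lift* of $Z$ is $\widehat Z_s=d_{t(s)}B_s$, with the filtration generated by everything revealed so far.

**Theorem 3.** *If $Z\equiv_nZ'$ and both are lifted with the same $d_t$ and $\ell_t$, then $\widehat Z\equiv_{n+1}\widehat Z'$. Furthermore,*
$$\sup_\tau\mathbb E\big[Z_\tau\big(1-e^{-\ell_\tau a_\tau/2}\big)\big]\le V(\widehat Z)\le V(Z),\tag{5}$$
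*where $\tau$ ranges over the stopping times of $Z$.*

### 3.4 An extremal pair of second order

It remains to choose a first order pair to lift. The lift needs a floor under the payoff. A high floor helps the gambler, while a low floor makes the blocks long. We therefore halve the floor from one phase to the next, and spend the value released on an independent ladder martingale.

Fix an integer $K\ge1$. For $k=1,\dots,K$ let
$$p_k=2^{-k},\qquad I_k=2^{K-k},\qquad z_{k,i}=(I_k/i)^2\quad(1\le i\le I_k).$$
On a finite space, choose events $E_{k,1}\subset\dots\subset E_{k,I_k}$ with $\mathbb P(E_{k,i})=p_k/z_{k,i}$, independently for different $k$. The dates are the pairs $(k,i)$, ordered by increasing $k$ and, within a phase, by decreasing $i$. Set
$$Z_{k,i}=p_k+z_{k,i}\mathbf 1_{E_{k,i}},\qquad d_{k,i}=p_k,\qquad \ell_{k,i}=\left\lceil\frac{3z_{k,i}\ln(i+1)}{p_k}\right\rceil.\tag{6}$$
Let $Y$ be the lift of $Z$ with its natural filtration. Let $X$ be the lift of $Z$ with the filtration that reveals its whole path at the first date.

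**Theorem 4.** *The processes $X$ and $Y$ are finite, have horizon at most $8\cdot4^K$, and satisfy*
$$X\equiv_2Y,\qquad \tfrac12\le V(Y)\le1,\qquad V(X)\ge(K-2)\ln4-3.$$

Lifting this pair $n-2$ more times gives the lower bounds of Theorem 1.

## 4 Applications

### 4.1 The American put

The examples above involve advance information about the payoff. One might hope to exclude them by requiring a standard contract on an asset that is a martingale in the holder's filtration. This does not help.

Fix an interest rate $r>0$ per period. By a *market* we mean a martingale $S$ with values in $[0,2]$, started from $S_0=1$, representing a discounted asset price. The put with strike $1$ and exercise dates $1,\dots,T$ has discounted payoff $(e^{-rt}-S_t)^+$.

**Theorem 5.** *For every payoff and every pair $X\equiv_nY$ of horizon $T$, there are $c>0$ and markets $S\equiv_nS'$ of horizon $T$ in which the put has prices $cV(X)$ and $cV(Y)$. The markets take values in a compact subset of $(0,2)$, and are finite if $X$ and $Y$ are. In particular, the worst ratio for the put alone equals $R_n(T)$.*

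The options in the extremal examples are very cheap relative to the strike. The bound on $\rho_n$ shows that this is unavoidable.

### 4.2 Higher order distribution regression

The regression method of [1] uses the kernel $K^n_{\mathcal S}=\exp(-(\mathcal D^n_{\mathcal S})^2/\sigma)$. Say that a function $f$ *prices within $(\lambda,\delta)$* on a class of processes if
$$V-\delta\le f\le\lambda V+\delta$$
on that class. Density in the uniform norm would allow $\lambda=1$ with any $\delta>0$.

**Theorem 6.** *Let $n\ge2$ and $\lambda\ge1$.*

1. *Suppose $\lambda\ge L_{n-1}(T)+\frac32$. For every continuous payoff and every $\delta>0$, some function in the RKHS of $K^n_{\mathcal S}$ prices within $(\lambda,\delta)$ on all processes of horizon $T$ with values in $\mathcal K$.*
2. *Suppose $\lambda<L_{n-1}(T)-10$. There is $\delta>0$ such that no $\mathcal D^n_{\mathcal S}$-uniformly continuous function prices the put within $(\lambda,\delta)$ on all finite markets of horizon $T$ with their natural filtrations. In particular, no function in the RKHS does.*

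The put price is continuous on the class in part 2 by [5]. The universality statement [1, Thm. 5] therefore needs a restriction such as the one in [7], and Theorem 6 gives the factor lost without it.

### 4.3 Exercise rules and swing options

Embeddings can also be used to decide when to exercise. For $n\ge2$, let $V^{[n]}(X)$ be the best value over stopping times of the filtration generated by the predictive KME of order $n-1$.

A swing option with $k$ rights pays $\sum_{t\in\mathcal A}G_t$, where $\mathcal A$ is an adapted set of at most $k$ dates. Let $V_k$ be its value, and define $R_{n,k}(T)$ like $R_n(T)$, with $V_k$ in place of $V$.

**Theorem 7.** *Let $n\ge2$.*

1. *The supremum of $V(X)/V^{[n]}(X)$, over payoffs and processes of horizon $T$ with $V(X)>0$, equals $R_n(T)$.*
2. *If $k$ divides $T$, then*
$$L_{n-1}(T/k)-10\le R_{n,k}(T)\le e\big(L_{n-1}(T/k)+\tfrac32\big).$$

## 5 Conclusion

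We extended the two classical prophet inequalities for dependent payoffs to the whole hierarchy of higher order KMEs, with bounds that match up to an additive constant. Each additional order replaces the worst pricing ratio by its logarithm. This gives a quantitative reason to go beyond the second order, and shows that no choice of regression method can obtain a better rate from the same embeddings.

## 6 Future work

We have not optimized the constant $10$, and our lower bounds are informative only for long horizons. It would be interesting to know whether $R_n(T)-L_{n-1}(T)$ converges as $T\to\infty$, and whether the factor $e$ for swing options can be removed. Our examples also have irregular volatility. The rate may be better under ellipticity or smoothness assumptions.

# Appendix

Part A contains the lemma used to verify equivalence in our constructions. Part B proves Theorems 2–4, deduces Theorem 1, and then treats the applications.

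## A Extending a process by noise

Let $Z$ have horizon $m$, and let $t:\{1,\dots,T\}\to\{1,\dots,m\}$ be nondecreasing. Adjoin finitely valued variables $N=(N_1,\dots,N_T)$ as follows. Given the original $\sigma$-field $\mathcal F$ and $N_{<s}$, the variable $N_s$ has law
$$q_s(\,\cdot\mid Z_{\le t(s)},N_{<s})$$
for a Borel kernel $q_s$. Put $\widetilde{\mathcal F}_s=\mathcal F_{t(s)}\vee\sigma(N_{\le s})$.

**Lemma A.**

1. *For bounded $\mathcal F$-measurable $W$, we have $\mathbb E[W\mid\widetilde{\mathcal F}_s]=\mathbb E[W\mid\mathcal F_{t(s)}]$.*
2. *Extend $Z\equiv_nZ'$ using the same $t$ and $q$, and let $X,X'$ be adapted processes on the two extensions. Suppose that for some $j\ge0$ and one Borel map $\Phi$,*
$$X^{(j)}=\Phi(Z^{(0)},N),\qquad X'^{(j)}=\Phi(Z'^{(0)},N').$$
*Then $X\equiv_{n+j}X'$.*

*Proof.* For each value $\nu$, the probability $\pi_\nu=\mathbb P(N_{\le s}=\nu\mid\mathcal F)$ is a product of the kernels $q_1,\dots,q_s$, so it is $\mathcal F_{t(s)}$-measurable. For $C\in\mathcal F_{t(s)}$ we obtain
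$$\mathbb E[W\mathbf 1_C\mathbf 1_{\{N_{\le s}=\nu\}}]=\mathbb E[W\mathbf 1_C\pi_\nu]=\mathbb E\big[\mathbb E[W\mid\mathcal F_{t(s)}]\mathbf 1_C\mathbf 1_{\{N_{\le s}=\nu\}}\big].$$
This proves part 1.

For part 2, we show by induction that $X^{(j+k)}=\Phi_k(Z^{(k)},N)$, with $\Phi_k$ depending only on $\Phi$, $t$ and $q$. The case $k=0$ is the hypothesis. Assume the claim for $k$ and let $f$ be bounded and Borel. Recall that $Z^{(0)}$ is a fixed function of $Z^{(k)}$. Summing over the values of $N_{>s}$ therefore gives
$$\mathbb E[f(X^{(j+k)})\mid\mathcal F,N_{\le s}]=\bar f_s(Z^{(k)},N_{\le s}),$$
where $\bar f_s$ depends only on $f$, $\Phi_k$, $t$ and $q$. By part 1 and (1),
$$\mathbb E[f(X^{(j+k)})\mid\widetilde{\mathcal F}_s]=\int\bar f_s(z,N_{\le s})\,Z^{(k+1)}_{t(s)}(dz).$$
This formula defines $\Phi_{k+1}$.

Finally take $k=n-1$. The law of $(Z^{(n-1)},N)$ is determined by the kernels and the law of $Z^{(n-1)}$, so it is the same in both extensions. ∎

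With $j=0$ and no noise, the lemma shows that $\equiv_n$ is preserved when we replace processes by their payoffs or repeat dates. Neither operation changes $V$. In particular, we may always lengthen the horizon.

## B Proofs

### Proof of Theorem 2

Say that a random variable has *rank $k$* if it equals $h(X^{(k)})$, where $h$ does not depend on the process, lies between two positive constants, and is continuous when $g$ is. Products, quotients and maxima preserve rank $k$. By (1), conditional expectations of a variable of rank $k$ have rank $k+1$. Taking $t=T$ shows that the variable itself also has rank $k+1$. Since $H^1_t$ has rank $0$, (2) shows that $H^n_t$ has rank $n-1$. This proves the first assertion.

Put $U^k_t=\mathbb E[H^k_t\mid\mathcal F_t]$. Each $M^k$ is a positive martingale starting from $1$, so (2) gives $U^k\ge G$. Since $H^k_t$ is nonincreasing in $t$, the process $U^k$ is a supermartingale. Hence $U^k\ge J$, which proves the first inequality of (3).

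We claim that
$$U^{k+1}_t\le J_t\,\varphi(U^k_t/J_t).\tag{7}$$
Write $U=U^k$ and $M=M^k$, and define $d\mathbb Q=M_T\,d\mathbb P$. Then $y=J/M$ is a positive $\mathbb Q$-supermartingale. Also,
$$\frac{U_{s+1}}{M_{s+1}}=\frac{\mathbb E[U_{s+1}\mid\mathcal F_s]}{M_s}\le\frac{U_s}{M_s}.$$
For $s\ge t$ it follows that $G_s/M_s\le y_s\le U_t/M_t$. The maximal inequality gives $\mathbb Q(\max_{s\ge t}y_s>x\mid\mathcal F_t)\le y_t/x$. Therefore
$$\frac{U^{k+1}_t}{M_t}=\mathbb E_{\mathbb Q}\Big[\max_{s\ge t}\frac{G_s}{M_s}\,\Big|\,\mathcal F_t\Big]\le\int_0^{U_t/M_t}\min\{1,y_t/x\}\,dx=y_t\,\varphi(U_t/J_t).$$
This is (7).

Iterating gives $U^n_1\le J_1\varphi_{n-1}(U^1_1/J_1)$. The function $\varphi_{n-1}$ is concave. Jensen's inequality for the probability measure $J_1\,d\mathbb P/V(X)$ now yields the second inequality of (3).

For (4), apply (3) to the payoff $g+\gamma$, use $P_n(X)=P_n(Y)$, and let $\gamma\downarrow0$. ∎

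### Proof of Theorem 3

The lift is an extension as in Appendix A, with $N_1=A_1$ and $N_s=(\xi_{s-1},A_s)$ for $s\ge2$. Conditionally on $\mathcal F$, the pairs $(A_s,\xi_s)$ are independent, and
$$\mathbb E[\xi_s\mid\mathcal F]=\mathbb E[\zeta_s\mid\mathcal F]=1,\qquad \mathbb E[\xi_s\mathbf 1_{\{A_s=0\}}\mid\mathcal F]=1-a_{t(s)}/2.\tag{8}$$

*Equivalence.* Condition on $\mathcal F$ and $N_{\le s}$. The values $B_1,\dots,B_s$ are known, and $\xi_s$ has mean $\zeta_s$. By (8), the later variables $\xi_{s+1},\xi_{s+2},\dots$ are uniform on $\{0,2\}$, and they are independent of each other and of $\xi_s$.

This conditional law of the path depends only on $B_{\le s}$ and $\zeta_s$, which are $\widetilde{\mathcal F}_s$-measurable. It is therefore also the conditional law given $\widetilde{\mathcal F}_s$. Thus $\widehat Z^{(1)}$ is a fixed function of $(Z^{(0)},N)$, and Lemma A applies with $j=1$.

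*Upper bound.* Let $J$ be the Snell envelope of $Z$. We have
$$\mathbb E[B_{s+1}\zeta_{s+1}\mid\mathcal F,N_{\le s}]=B_s\zeta_s.$$
Together with part 1 of Lemma A, this gives
$$\mathbb E[B_{s+1}\zeta_{s+1}J_{t(s+1)}\mid\widetilde{\mathcal F}_s]=B_s\zeta_s\,\mathbb E[J_{t(s+1)}\mid\mathcal F_{t(s)}]\le B_s\zeta_sJ_{t(s)}.$$
So $B_s\zeta_sJ_{t(s)}$ is a supermartingale with initial mean $V(Z)$. Since $\zeta_s\ge a_{t(s)}$, it dominates $B_sa_{t(s)}Z_{t(s)}=\widehat Z_s$. Hence $V(\widehat Z)\le V(Z)$.

*Lower bound.* Given a stopping time $\tau$ of $Z$, stop the lift at the first alarm in block $\tau$, or at the end of that block if there is none. This is a stopping time of the lift.

Condition on $\mathcal F$. At the start of block $\tau$, the stake $B$ has mean $1$. By (8), the event that the first alarm occurs at the $(i+1)$-st date of the block contributes $\frac12d_\tau(1-a_\tau/2)^i$ to the expected payoff. The conditional expected payoff is therefore at least
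$$\frac{d_\tau}2\sum_{i=0}^{\ell_\tau-1}(1-a_\tau/2)^i=Z_\tau\big(1-(1-a_\tau/2)^{\ell_\tau}\big)\ge Z_\tau\big(1-e^{-\ell_\tau a_\tau/2}\big).\qquad∎$$

### Proof of Theorem 4

The two versions of $Z$ have the same law, so Theorem 3 gives $X\equiv_2Y$.

*Horizon.* The number rounded up in (6) exceeds $3$, so $\ell_{k,i}\le4z_{k,i}\ln(i+1)/p_k$. Comparison with an integral gives
$$\sum_{i\ge1}\frac{\ln(i+1)}{i^2}\le\ln2+\frac{\ln3}4+\int_2^\infty\frac{\ln(x+1)}{x^2}\,dx<2.$$
The horizon is thus at most $8\sum_kI_k^2/p_k\le8\cdot4^K$.

*The low value.* In its natural filtration, $Z$ is a martingale within each phase. The first value of phase $k+1$ is independent of the past and has mean $2p_{k+1}=p_k$, which is at most the last value of phase $k$. So $Z$ is a supermartingale with initial mean $2p_1=1$, and (5) gives $V(Y)\le1$. Stopping $Y$ at once pays $p_1=\frac12$.

*The high value.* Since $Z_{k,i}\le\frac32z_{k,i}$, we have $\ell_{k,i}a_{k,i}/2\ge\ln(i+1)$. When the whole path is known at the first date, any date chosen as a function of the path is a stopping time. By (5),
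$$V(X)\ge\mathbb E\big[\max_kW_k\big],\qquad W_k=\max_{i\le I_k}\frac{I_k^2}{i(i+1)}\mathbf 1_{E_{k,i}}.$$
With $E_{k,0}=\emptyset$, the event $E_{k,i}\setminus E_{k,i-1}$ has probability $p_k(2i-1)/I_k^2$. Hence
$$\frac{\mathbb E[W_k]}{p_k}=\sum_{i=1}^{I_k}\frac{2i-1}{i(i+1)}=2\sum_{i=1}^{I_k}\frac1i-3+\frac3{I_k+1}\ge2\ln I_k-2.$$
Since $\sum_{k=1}^K2^{-k}(K-k)=K-2+2^{1-K}$, we obtain
$$\sum_k\mathbb E[W_k]\ge(K-2)\ln4-2.$$

Next, $\mathbb P(W_k>x)\le p_k\min\{1,1/x\}$ for $x>0$. By independence, $\mathbb E[\min\{W_k,W_l\}]\le2p_kp_l$ for $k\ne l$, and these bounds sum to at most $1$ over $k<l$. The inequality
$$\max_kW_k\ge\sum_kW_k-\sum_{k<l}\min\{W_k,W_l\}$$
completes the proof. ∎

### Proof of Theorem 1

*Upper bounds.* For $x\ge1$, considering $x\le e$ and $x\ge e$ separately gives
$$\varphi(x+\tfrac32)\le L(x)+\ln(e+\tfrac32)\le L(x)+\tfrac32.$$
By induction,
$$\varphi_k(x)\le L_k(x)+\tfrac32.\tag{9}$$
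We always have $\mathbb E[\max_tG_t]\le\sum_t\mathbb E[G_t]\le T\,V(Y)$.

Stopping when $G$ first exceeds $x$ shows that $\mathbb P(\max_tG_t>x)\le V(Y)/x$. If $G\le1$, integration gives the Hill–Kertz bound $\mathbb E[\max_tG_t]\le V(Y)\varphi(1/V(Y))$.

By (4), $R_n(T)\le\varphi_{n-1}(T)$ and $\rho_n(v)\le\varphi_n(1/v)$. Now apply (9).

*One lifting step.* Suppose $G$ has horizon $m$ and $0\le G\le2^{m-1}$. Lift $Z=G+2^{-m}$ with $d_t=2^{-m}$ and $\ell_t=3m4^m$. Then $Z_t\le2^m$ and $a_t\ge4^{-m}$, so
$$Z_te^{-\ell_ta_t/2}\le2^me^{-3m/2}\le2^{-m}.$$
By (5),
$$V(G)\le V(\widehat Z)\le V(G)+2^{-m}.\tag{10}$$
The new horizon is $m'=3m^24^m$, and $0\le\widehat Z\le2^{m'-1}$. The step can therefore be repeated.

*Lower bound for $R_n$.* Since $R_n(T)\ge1$, we may assume $L_{n-1}(T)>11$. Put $x=L_{n-2}(T)$. Then $\ln x=L_{n-1}(T)$, and $T$ is obtained from $x$ by $n-2$ exponentiations. Choose $K$ with
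$$4^{K+2}\le x<4^{K+3}.$$
Lengthen the pair of Theorem 4 to horizon $T_2=8\cdot4^K\ge32$. Its payoffs lie in $[0,2^{T_2-1}]$. Apply the lifting step $n-2$ times to both processes. By Theorem 3, this gives finite processes $X\equiv_nY$ of horizon $T_n$, where $T_{j+1}=3T_j^24^{T_j}$.

For $m\ge32$ we have $6m^24^m\le e^{2m}$, so $2T_{j+1}\le e^{2T_j}$. Since $2T_2\le x$, it follows that $T_n\le T$, and we lengthen the pair to horizon $T$. By Theorem 4 and (10),
$$\tfrac12\le V(Y)\le1+2^{1-T_2},\qquad V(X)\ge\beta:=(K-2)\ln4-3.$$
Here $\beta>\ln x-5\ln4-3>\ln x-9.94$. Also $0<\beta\le T_2$, so
$$\frac{V(X)}{V(Y)}\ge\beta-T_22^{1-T_2}\ge L_{n-1}(T)-10.$$

*Lower bound for $\rho_n$.* We may assume $L_n(1/v)>11$. Then $T=\lfloor\log_2(1/v)\rfloor\ge\ln(1/v)$, so $L_{n-1}(T)\ge L_n(1/v)$. Divide the payoffs of the pair just constructed by $2^{T-1}$. They now lie in $[0,1]$, the ratio is unchanged, and $V(Y)\ge2^{-T}\ge v$.

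*The least order.* If $R_n(T)\le\lambda$, then $L_{n-1}(T)\le\lambda+10$. Hence $n-1\ge\log^*T-\log^*(\lambda+10)$.

Conversely, (9) gives $\varphi_k(T)\le\frac52$ for $k=\log^*T$. Since $\varphi(x)<x$ for $x>1$, the iterates $\varphi_j(\frac52)$ decrease to $1$. A number of further orders depending only on $\lambda$ therefore suffices. The argument for $\rho_n$ is the same. ∎

### Proof of Theorem 5

Choose $c>0$ so small that $c2^tg_t\le e^{-rt}-e^{-r(t+1)}$ for all $t$. Put $x_0=1$ and
$$x_t=e^{-rt}-c2^tG_t\in[e^{-r(t+1)},e^{-rt}].$$
The sequence $x_t$ is nonincreasing. Reveal a fresh fair coin at each date, and let $\theta$ be the first date showing tails, with $\theta=\infty$ if there is none. Define
$$S_t=\begin{cases}x_t,&t<\theta,\\2x_{\theta-1}-x_\theta,&t\ge\theta.\end{cases}$$
Given $\mathcal F$ and the earlier coins, $S_t$ has mean $S_{t-1}$. So $S$ is a martingale, and its values lie in $[e^{-r(T+1)},2-e^{-r(T+1)}]$.

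For $t\ge\theta$ we have $S_t\ge x_{\theta-1}\ge e^{-r\theta}\ge e^{-rt}$. Therefore
$$(e^{-rt}-S_t)^+=c\,2^t\mathbf 1_{\{t<\theta\}}G_t.$$
The process $2^t\mathbf 1_{\{t<\theta\}}$ is a martingale of mean $1$, independent of $\mathcal F$. An optimal stopping time for $X$ thus earns $cV(X)$ from the put. The dominating supermartingale $c2^t\mathbf 1_{\{t<\theta\}}J_t$ shows that no stopping time earns more.

Construct $S'$ from $Y$ in the same way. Lemma A with $j=0$ gives $S\equiv_nS'$. ∎

### Proof of Theorem 6

*Part 1.* Form $P_n$ for the payoff $g+\gamma$, where $\gamma=\delta/(2\lambda)$. By (3) and (9), $V\le P_n\le\lambda V+\delta/2$. By Theorem 2, $P_n$ is given by a continuous function on $\mathcal P(\mathcal X_{n-1})$.

We use the following result [13, Thm. 2.2]. If $\Psi$ is a continuous injection of a compact metric space into a separable Hilbert space, then the RKHS of $\exp(-\|\Psi(\cdot)-\Psi(\cdot)\|^2/\sigma)$ is uniformly dense in the continuous functions. Apply it to $\Psi_n$ and approximate $P_n$ within $\delta/2$.

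*Part 2.* Theorems 1 and 5 give finite markets $S\equiv_nS'$ with $V(S)>\lambda V(S')$. Set $\delta=(V(S)-\lambda V(S'))/3$.

For each $t$, label the atoms of the time-$t$ $\sigma$-field of $S$ by distinct positive integers, and let $\alpha_t$ be the label of the atom that occurs. Reveal a fresh fair sign $\epsilon_t$ at date $t$. This changes neither the prediction paths of $S$ nor the price. Put
$$S^\eta_t=S_t+\eta\sum_{s\le t}\alpha_s\epsilon_s.$$
For small $\eta>0$ this is a market. The increments of $S$ take finitely many values, so for small $\eta$ each increment of $S^\eta$ determines $\alpha_t$ and $\epsilon_t$. The enlarged filtration is therefore the natural filtration of $S^\eta$. Define $S'^\eta$ likewise.

On a fixed finite filtered space, $\mu^n$ and $V$ depend continuously on the values of the process. As $\eta\downarrow0$,
$$\mathcal D^n_{\mathcal S}(S^\eta,S'^\eta)\to0,\qquad V(S^\eta)-\lambda V(S'^\eta)\to3\delta.$$
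If $f$ prices within $(\lambda,\delta)$, then $\liminf_{\eta\downarrow0}\big(f(S^\eta)-f(S'^\eta)\big)\ge\delta$. So $f$ is not uniformly continuous.

Finally, every $f$ in the RKHS is Lipschitz, because
$$|f(X)-f(Y)|\le\|f\|\sqrt{2-2K^n_{\mathcal S}(X,Y)}\le\|f\|\sqrt{2/\sigma}\;\mathcal D^n_{\mathcal S}(X,Y).\qquad∎$$

### Proof of Theorem 7

*Part 1.* Since $\Psi_{n-1}$ is injective, the filtration in question is $\mathcal H_t=\sigma(X^{(n-1)}_s:s\le t)$. The time-$t$ marginal of $X^{(k+1)}_t$ is the Dirac mass at $X^{(k)}_t$. Hence $X^{(k)}$ is adapted to $\mathcal H$ for every $k\le n-1$.

Let $\bar X$ be $X$ with the filtration $\mathcal H$. The tower property and induction give $\bar X^{(k)}=X^{(k)}$ for $k\le n-1$. Thus $\bar X\equiv_nX$, and $V(X)\le R_n(T)V^{[n]}(X)$.

Conversely, $V^{[n]}(X)$ depends only on the law of $X^{(n-1)}$. If $X\equiv_nY$, then $V^{[n]}(X)=V^{[n]}(Y)\le V(Y)$, so $V(X)/V^{[n]}(X)\ge V(X)/V(Y)$.

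*Part 2.* Put $b=T/k$. For the lower bound, take a pair of horizon $b$ and repeat each date $k$ times. Each right earns at most $V$ in expectation, and all $k$ rights can be used at the copies of an optimal date. Hence $V_k=kV$ and $R_{n,k}(T)\ge R_n(b)$.

For the upper bound we use a standard random partition argument. Let $X\equiv_nY$, and partition the dates into classes $C_1,\dots,C_k$ of size $b$. Write $V(X;C)$ for the value of the payoff $G_t\mathbf 1_{\{t\in C\}}$. The expected maximum of this payoff is at most $b\,V(Y;C)$. By (4),
$$\sum_jV(X;C_j)\le\varphi_{n-1}(b)\sum_jV(Y;C_j)\le\varphi_{n-1}(b)\,V_k(Y).$$

Let $\mathcal A$ be an optimal exercise set for $X$. Stopping in each class at its first date in $\mathcal A$ collects every date of $\mathcal A$ that shares its class with no other. For a uniformly random partition, independent of $X$, a given date of $\mathcal A$ has this property with probability at least
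$$\prod_{j=1}^{k-1}\Big(1-\frac{b-1}{T-j}\Big)\ge(1-1/k)^{k-1}\ge1/e.$$
Averaging over partitions gives $V_k(X)\le e\,\varphi_{n-1}(b)V_k(Y)$, and (9) completes the proof. ∎
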